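\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\card}{\operatorname{card}}
\newcommand{\SG}{{\cal S}_G}
\newcommand{\T}{{\cal T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Size of the Viterbi State Space of Randomly Labelled
de Bruijn Trellis Coded Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be the de Bruijn graph with $N=b^k$ vertices and $b\geq2$ edges
leaving each vertex, labelled from an alphabet of more than $b$ letters.
The Hamming distortion of the resulting trellis coded quantizer can be
computed exactly from a Markov chain whose states are reduced Viterbi
metric vectors. We ask how large this chain is when $b$ and the alphabet
are fixed and $k$ grows. For the worst labelling it has $2^{\Theta(N)}$
states. We show that for almost every labelling the number of states lies
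between $\exp(ck^3)$ and $\exp(k^{50})$, and that for an equiprobable
memoryless source every stationary distribution has entropy $k^{3+o(1)}$.
For almost every labelling, the exact distortion can therefore be computed
in time quasi-polynomial in $N$.
\end{abstract}

\section{Introduction}

Let $b$ and $r$ be fixed integers with $2\leq b<r$, and let $A$ be an
alphabet of $r$ letters. Let $G$ be the de Bruijn graph of order $k$. Its
$N=b^k$ vertices are the strings of $k$ digits in base $b$, and its paths
of length $n$ are the strings of $n+k$ digits. Each edge $e$ has a label
$L(e)\in A$. The condition $b<r$ says that the trellis coded quantizer
defined by $G$ has rate below $\log r$.

On reading a letter $x$, the Viterbi encoder replaces a metric vector $s$ by
$$V(s,x)(v)=\min_{e:\,u\to v}\{s(u)+d_H(x,L(e))\},$$
where $d_H$ is Hamming distance. Subtracting the least component gives the
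reduced vector $\tilde V(s,x)$. The {\it state space} $\SG$ consists of the
reduced vectors reachable from the zero vector. A memoryless source makes
$\tilde V$ into a Markov chain on $\SG$.

A property holds for {\it almost every labelling} if the fraction of the
$r^{bN}$ labellings having it tends to $1$ as $k\to\infty$. We prove that
there is $c=c(b,r)>0$ such that, for each $\delta>0$, almost every labelling
satisfies
\begin{gather}
\exp(ck^3)\leq\card(\SG)\leq\exp(k^{50}),\label{main1}\\
ck^3\leq H(q)\leq k^{3+\delta}.\label{main2}
\end{gather}
Here $q$ is any stationary distribution of the chain for the equiprobable
source, and $H$ is entropy in nats. We also prove that the maximum of
$\card(\SG)$ over all labellings lies between $2^N-1$ and $9^N$.

These quantities govern the cost of exact analysis. Kieffer and Liao
\cite{KL} express the asymptotic distortion $D(G)$ of the quantizer through
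a stationary distribution on $\SG$. They show that all components of a state
are at most $k$, so that $\card(\SG)\leq(k+1)^N$, and they find $107$ states
in an example with $N=8$. Chains of metric states were used earlier for
decoding \cite{BC,Best} and for covering problems \cite{CFR}. Their size is
what limits the approach. For convolutional codes of rate $1/2$ with
$N=2,4,8,16$, Bocharova et al.\ \cite{BHJK} count $5$, $31$, $433$ and
$188687$ states, and for $N=32$ they obtain only a lower bound. Such figures
suggest growth exponential in $N$, and we know of no earlier subexponential
bound for typical labellings. By (\ref{main1}), typical growth is
quasi-polynomial but not polynomial. For almost every labelling this gives
quasi-polynomial algorithms for $D(G)$ and for the covering radius of $G$,
whose computability was proved by Meyerovitch and Young \cite{MY}.

The exponent $3$ in (\ref{main2}) is sharp. The exponent $50$ is not
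optimized, and we do not determine the true exponent in (\ref{main1}). The
linear labellings of convolutional codes form a vanishing fraction of all
labellings, so (\ref{main1}) and (\ref{main2}) make no claim about them.

We borrow several ideas from branching random walks with selection. The
damped sine and the slope $\eps(w)$ below go back to Brunet and Derrida
\cite{BD}. Moment estimates for paths confined to a strip are used in
\cite{BG,GHS,BBS}, and the time scale $\ln^3N$ appears in \cite{BDMM,BBS}.
Tree codes were related to directed polymers in \cite{Merhav}. Our setting
differs in that the same labels are reused at every time, and the upper
bound in (\ref{main1}) must cover every source word, including words chosen
with knowledge of the labels.

\section{The Method}

Put $\ell=\ln N$. Throughout, $k$ is large and all lengths are at most
$k^4$. The positive constants $c,C$ may change from line to line and depend
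only on $b,r$ and, in Section 4, on $\delta$. A random labelling is uniform.
``With high probability'' means with probability tending to $1$.

Fix a word $x\in A^n$. A path of length $n$ is a {\it geodesic} if its labels
are closest to $x$ among all paths of that length with the same two
endpoints. Segments of geodesics are geodesics. A {\it gate set} for $x$ is
a set of pairs (time, vertex) met by every geodesic. Our upper bounds come
from small gate sets.

\begin{lemma}\label{gate}
If $x\in A^n$ has a gate set of size $M$, then reading $x$ maps $\SG$ onto
at most $(n+k+1)^M$ states.
\end{lemma}

{\it Proof.} Let $s^t$ be the unreduced metric at time $t$, with
$s^0\in\SG$. Then $s^n(v)$ is the minimum, over gates $(t,u)$, of $s^t(u)$
plus the least distortion from $(t,u)$ to $(n,v)$. The second term does not
involve $s^0$, and the first lies in $\{0,\dots,n+k\}$ by
\cite[Lemma 1]{KL}. $\Box$

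\medskip
We next rescale distortion. Identify $A$ with the integers modulo $r$. Let
$\nu(0)=1-D_0$ and $\nu(z)=D_0/(r-1)$ for $z\neq0$, where
$D_0\in(0,1-1/r)$ is chosen so that $H(\nu)=\ln(r/b)$. The function
$\xi(z)=\ln(r\nu(z)/b)$ has mean zero under $\nu$, so
$$\xi(z)=\beta(D_0-1_{\{z\neq0\}})$$
for some $\beta>0$. Let $\sigma^2$ be its variance under $\nu$, and put
$$B=\beta+1,\qquad \eps(w)=\frac{\pi^2\sigma^2}{2w^2}.$$
All widths $w$ and levels $\rho$ below are of order $k$, and all
{\it slopes} $\eps$ lie in $[0,Ck^{-2}]$.

The {\it noise} of a path $(e_1,\dots,e_n)$ is the sequence
$z_i=x_i-L(e_i)$. Its {\it gain} at slope $\eps$ is
$\sum_i(\xi(z_i)+\eps)$, a sum of steps of size at most $B$. Geodesics
maximize gain. The noise is i.i.d.\ uniform in two situations: when the
labelling is fixed and the word is uniform, and when the word is fixed, the
labelling is random and the path has distinct edges.

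A segment is a {\it $\rho$-climb} if its gain is at least $\rho$ and its
proper initial segments have gains in $[0,\rho)$. Every segment of gain at
least $\rho$ contains a $\rho$-climb: stop when the gain first exceeds its
running minimum by at least $\rho$, and start at that minimum. To count
climbs we use the operator
$$\T f(h)=\frac br\sum_{z\in A}f(h+\xi(z)+\eps).$$

\begin{lemma}\label{eig}
Given $w$ and $\eps$, there are $\theta=1+O(k^{-2})$ and $\lambda>0$, with
$\ln\lambda=\eps-\eps(w)+O(k^{-4})$, such that
$f(h)=e^{\theta h}\sin(\pi h/w)$ satisfies $\T f=\lambda f$.
\end{lemma}

{\it Proof.} Let
$\phi(\zeta)=\ln E_\nu e^{\zeta\xi}=\sigma^2\zeta^2/2+O(\zeta^3)$. The
operator $\T$ multiplies $e^{(1+\zeta)h}$ by
$\exp(\phi(\zeta)+(1+\zeta)\eps)$. Take $\zeta=\alpha+i\omega$ with
$\omega=\pi/w$. The exponent has imaginary part
$\omega(\sigma^2\alpha+\eps+O(\alpha^2+\omega^2))$, which vanishes for some
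$\alpha=O(k^{-2})$. Its real part is then
$\eps-\sigma^2\omega^2/2+O(k^{-4})$. Take the imaginary part of
$e^{(1+\zeta)h}$. $\Box$

\begin{lemma}\label{first}
Let the noise be i.i.d.\ uniform. Let $h_t$ be $h_0\in[0,\rho)$ plus the
gain up to time $t$, let $\underline h_t=\min(0,h_1,\dots,h_t)$, and let
$\tau$ be the first time at which $h_t-\underline h_t\geq\rho$. Put
$\kappa=\eps(\rho+4B)-\eps$.
\begin{description}
\item[(a)] $b^tE[e^{h_t-h_0+2\underline h_t};\,\tau\geq t]
\leq C(1+h_0)e^{-\kappa t}$ for $t\leq k^4$.
\item[(b)] If $\kappa\geq0$, then
$\sum_{t\leq k^4}b^t\Pr[(z_1,\dots,z_t)\mbox{ is a $\rho$-climb}]
\leq Ce^{-\rho}$.
\end{description}
\end{lemma}

{\it Proof.} Apply Lemma \ref{eig} with $w=\rho+4B$, and set
$F(y)=f(y+2B)$. Then $F(y)\geq ce^y/k$ on $[-B,\rho+B]$, and
$F(h_0)\leq C(1+h_0)e^{h_0}/k$. On $[-B,0]$ we have $(\ln F)'\leq3$, and so
$e^{3y}F(0)\leq F(y)$. This last inequality, applied to steps that lower the
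minimum, shows that
$$(b/\lambda)^te^{3\underline h_t}F(h_t-\underline h_t),$$
stopped at $\tau$, is a nonnegative supermartingale. Evaluating it at $t$
gives (a). Evaluating it at $\tau$, with $h_0=0$, gives (b). $\Box$

\medskip
We also need to produce paths of large gain. Take $\eps=\eps(w)$ in Lemma
\ref{eig}, so that $\lambda^{\pm t}\leq C$ for $t\leq k^4$. Let $f_+$ equal
$f$ on $(0,w)$ and $0$ elsewhere, and write $|h|_w=\min(h,w-h)$. On $(0,w)$,
\begin{equation}\label{tf}
\T f_+\geq\lambda f,\qquad
c\leq\frac{k\,\T f_+(h)}{e^h(1+|h|_w)}\leq C.
\end{equation}
The first inequality holds because $f\leq0$ just outside $(0,w)$. The lower
bound holds because one of the two step values leads away from the nearer
end. The {\it $w$-chain} is the Markov chain on $(0,w)$ which, at height $h$,
emits the noise letter $z$ with probability
$$p(z|h)=\frac br\,\frac{f_+(h+\xi(z)+\eps)}{\T f_+(h)}$$
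and moves to $h+\xi(z)+\eps$.

\begin{lemma}\label{chain}
From any starting height, the $w$-chain has these properties.
\begin{description}
\item[(a)] On each trajectory,
$\prod_{s<i\leq t}rp(z_i|h_{i-1})\leq Cb^{t-s}(w-\Delta)e^\Delta$, where
$\Delta=h_t-h_s$.
\item[(b)] $\Pr[h_t\leq2\ln k]\geq k^{-C}$ for $t\geq k^2$.
\item[(c)] $E\sum_{t=0}^ne^{-|h_t|_w/2}\leq C(1+n/k^3)$.
\item[(d)] For $16B\leq j\leq w/2$, a given interval of $k^3$ steps contains
a $(w-j)$-climb with probability at least $1-Ck^2e^{-cj}$.
\end{description}
\end{lemma}

{\it Proof.} (a) The case $s=t$ is trivial. Otherwise, by (\ref{tf}), the
product telescopes to at most $Cb^{t-s}f(h_t)/\T f_+(h_s)$. Now use
$f(h_t)\leq Ce^{h_t}(w-h_t)/k$ and $h_t\geq\Delta$.

(b) It suffices to take $t=k^2$. A step away from the nearer end has
probability at least $c$, so with probability $k^{-C}$ we reach
$|h|_w\geq\ln k$ in $O(\ln k)$ steps. Where $|h|_w>B$ we have
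$\T f_+=\lambda f$. A trajectory of at most $k^2$ steps in that region
therefore has at least $c/k$ times its probability under i.i.d.\ noise of
law $\nu$. The latter walk has bounded steps and drift $O(k^{-2})$. By the
invariance principle, with probability at least $c$ it passes in
$\lceil cy^2\rceil$ steps from the band $y\leq|h|_w\leq2y$ to a prescribed
adjacent dyadic band, keeping $|h|_w\geq y/4$. This is uniform in
$\ln k\leq y\leq w/8$. Use $O(\ln k)$ such moves to reach $|h|_w\geq w/16$.
Use one move, lasting of order $k^2$ steps, to be in a band with $y$ of
order $w$ in the lower half at the required time. Then use $O(\ln k)$ moves
to descend to $[\ln k,2\ln k]$.

(c) Put $\psi(h)=e^{\theta h}u(h)$, where
$$u(h)=K-e^{-h/4}-e^{-(w-h)/4}+K'h(w-h)/w^2$$
and $K=2e^{B/4}+1$. Then $u>0$ on $[-B,w+B]$. We have
$\T\psi(h)=(1+O(k^{-2}))e^{\theta h}Eu(h+\zeta)$ for a bounded random step
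$\zeta$ with mean $O(k^{-2})$ and variance at least $c$. Hence
$$e^{-\theta h}(\lambda^{-1}\T\psi-\psi)(h)\leq
-ce^{-|h|_w/4}-\frac{cK'}{k^2}
+\frac C{k^2}\Big(K+K'\frac{1+|h|_w}k\Big).$$
Choose the constant $K'$ so that $cK'\geq CK$. The function
$\Psi=\psi/\T f_+$ lies between $0$ and $Ck$, and (\ref{tf}) gives
$$E[\Psi(h_{t+1})|h_t=h]-\Psi(h)\leq
\frac{\lambda^{-1}\T\psi(h)-\psi(h)}{\T f_+(h)}
\leq-cke^{-|h|_w/2}+Ck^{-2}.$$
Sum over $t$.

(d) By (a) and Lemma \ref{first}(a) with $\rho=w-j/2$, the chain stays in
$(j/2,w)$ for $\lfloor k^3/2\rfloor$ steps with probability at most
$Ck^2e^{-cj}$. The same holds for $(0,w-j/2)$. Outside these events it has
height at most $j/2$ somewhere in the first half of the interval, and at
least $w-j/2$ somewhere in the second. $\Box$

\medskip
Finally we control overlaps. Given $g<k$, call a path {\it generic} if no
string of $g$ digits occurs twice in it. At most a fraction $(n+k)^2b^{-g}$
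of the paths of length $n$ are not generic. Unless stated otherwise, $g$ is
the least integer with $b^g\geq k^8\ln k$, so this fraction tends to $0$.

Let $\gamma$ be generic and let $\gamma'$ have the same length $n$. A
{\it run} is a maximal time interval $[s,t]$, possibly with $s=t$, that
$\gamma'$ spends on vertices of $\gamma$. Suppose $\gamma'$ visits two
vertices of $\gamma$ at most $k-g$ steps apart. They overlap in at least $g$
digits, so by genericity $\gamma'$ follows $\gamma$ between them. Thus
different runs are more than $k-g$ steps apart, and on each run
$\gamma'(i)=\gamma(i+d)$ for a fixed {\it shift} $d$. Two runs of shift $0$
are more than $k$ steps apart, since otherwise all digits between them agree
with those of $\gamma$.

For a law $Q$ on $A^n$ and a generic path $\gamma$ with noise $z$, put
$$\Lambda(\gamma)=r^nQ(z)=\prod_{i=1}^nrQ(z_i|z_1,\dots,z_{i-1}).$$
Put $\Lambda=0$ on all other paths.

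\begin{lemma}\label{second}
Fix a word, a generic path $\gamma$ and the labels on $\gamma$. Let the
other labels be random, and let $\gamma'$ be a uniformly random path.
\begin{description}
\item[(a)] A prescribed list of runs $(s_i,t_i,d_i)$ occurs with probability
at most $b^{gp}\prod_i(Nb^{t_i-s_i})^{-1}$, where $p$ counts the neighbouring
pairs of runs whose shifts are not both $0$.
\item[(b)] Suppose that on a run $(s,t,d)$ the factors of $\Lambda(\gamma')$
with $s<i\leq t$ always have product at most $b^{t-s}M(s,t,d)$. Then
$E[\Lambda(\gamma')|\gamma']$ is at most the product of these bounds over
the runs. If
$$\eta=\frac1N\Big(\sum_{s\leq t}M(s,t,0)
+b^{2g}\sum_{s\leq t,\;d\neq0}M(s,t,d)\Big)\leq\frac12,$$
then $E[\Lambda(\gamma');\,\gamma'\mbox{ shares a vertex with }\gamma]
\leq2\eta$.
\end{description}
\end{lemma}

{\it Proof.} A run prescribes $k+t-s$ digits of $\gamma'$. Neighbouring runs
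share fewer than $g$ of these positions, and none if both shifts are $0$.
This gives (a). If $\gamma'$ is generic, its edges outside the runs have
independent uniform labels, so each of their factors has conditional mean at
most $1$ given the earlier noise. Removing factors from last to first proves
the first claim of (b). Summing over nonempty lists of runs gives at most
$\eta+\eta^2+\cdots$. $\Box$

\medskip
Let $Z$ be the average of $\Lambda$ over all $Nb^n$ paths. If one number $M$
always serves as $M(s,t,d)$, then for a random labelling
\begin{equation}\label{crude}
\eta\leq Ck^{28}(\ln k)^2M/N,\qquad EZ=1-o(1),\qquad EZ^2\leq1+2\eta,
\end{equation}
the last bound requiring $\eta\leq1/2$.

\section{The Number of States}

We use Janson's form of Suen's inequality \cite[Theorem 3]{Janson}. Let
$(I_i)$ be a finite family of indicators with a graph $\sim$ on its index
set, such that disjoint subfamilies with no edge between them are
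independent. Put $\mu=\sum_iEI_i$,
$\mu_1=\sum_{\{i,j\}:\,i\sim j}EI_iI_j$ and
$\mu_2=\max_i\sum_{j\sim i}EI_j$. Then
\begin{equation}\label{suen}
\Pr\Big[\sum_iI_i=0\Big]\leq
\exp\Big(-\min\Big\{\frac{\mu^2}{8\mu_1},\frac\mu{6\mu_2},
\frac\mu2\Big\}\Big).
\end{equation}

\begin{theorem}\label{thm1}
Let $2\leq b<r$. For almost every labelling of the de Bruijn graph of order
$k$, every word of length $k^4$ has a gate set of size at most $2k^{48}$, and
$\card(\SG)\leq\exp(k^{50})$.
\end{theorem}

{\it Proof.} Put $n=k^4$, $w_1=\ell-34\ln k$ and $w_2=w_1-\ln k$. We show
that every geodesic contains a climb, and then that a few vertices meet all
climbs.

Fix $x\in A^n$. Let $Q$ be the noise law of the $w_1$-chain started at
$w_1/2$. By Lemma \ref{chain}(a) we may take $M=Cke^{w_1}$ in (\ref{crude}),
so $\eta\leq Ck^{-5}(\ln k)^2$. Also $\Lambda\leq Mb^n$. Give the generic
paths independent uniform marks in $[0,1]$, and let $I_\gamma$ indicate that
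the mark of $\gamma$ is below $\Lambda(\gamma)/(Mb^n)$. Join two paths if
they share a vertex. A path has at most $(n+1)^2b^n$ neighbours, and
$EI_\gamma=1/(Mb^n)$. Together with Lemma \ref{second}, this gives
$$\mu\geq\frac N{2M}\geq ck^{33},\qquad\mu_1\leq8\eta\mu^2,\qquad
\mu_2\leq\frac{(n+1)^2}M.$$
By (\ref{suen}), some path has $\Lambda>0$ except with probability
$\exp(-ck^5/\ln^2k)$. This is $o(r^{-n})$, so almost every labelling has such
a path for every $x$.

That path has gain at least $-w_1$ at slope $\eps(w_1)$. Changing its first
and last $k$ edges gives it any desired endpoints at a cost of at most $Ck$.
Hence at slope $\eps(w_2)$ every geodesic has gain at least
$$n(\eps(w_2)-\eps(w_1))-Ck\geq ck\ln k.$$
It therefore contains a $\rho$-climb at this slope, with $\rho=w_2-4B$.

Again fix $x$. Cut each $\rho$-climb at its first return to a vertex, if it
has one. Call the resulting segment, together with its starting time, a
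{\it witness}. A witness has distinct edges, so Lemma \ref{first} applies,
with $\kappa=0$. By part (b), the expected number of witnesses without a
repeated vertex is at most $CnNe^{-\rho}\leq Ck^{39}$. At most $tb^t$ paths
of length $t$ end at a vertex visited earlier, since the time of that visit
and the first $t$ digits determine the last $k$ digits. By part (a), each is
a witness at a given time with probability at most $Cb^{-t}$. These paths
contribute at most $Cn^3$ to the expectation.

Vertex-disjoint paths have independent labels. With $R=k^{40}$, the
probability that $R$ pairwise vertex-disjoint witnesses exist is thus at
most $(Ck^{39})^R/R!\leq e^{-R}$. For almost every labelling this happens for
no $x$. A maximal disjoint family of witnesses then covers at most $R(n+1)$
vertices. Every witness meets this set of vertices, and hence so does every
geodesic. Taking these vertices at all times gives a gate set of size at
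most $R(n+1)^2\leq2k^{48}$.

Every state is reached either from zero by a word shorter than $n$, or from
some state by a word of length $n$. By Lemma \ref{gate},
$$\card(\SG)\leq r^n\big(1+(n+k+1)^{2k^{48}}\big)\leq\exp(k^{50}).
\qquad\Box$$

The algorithmic claims follow. List $\SG$ by breadth-first search, and give
the transition $(s,x)$ the cost $\min_vV(s,x)(v)$. As in \cite{KL}, $D(G)$ is
the long-run expected cost of the chain started at zero. For any memoryless
source with rational letter probabilities, linear algebra yields it in time
polynomial in $N$, $\card(\SG)$ and the bit length of those probabilities.
The covering radius, which is the asymptotic worst-case distortion per
letter, is the largest mean cost of a cycle. Karp's algorithm \cite{Karp}
finds it in time polynomial in $\card(\SG)$.

\section{The Entropy}

In this section the source $X$ is equiprobable and independent of the random
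labelling. Fix $\delta\leq1/10$ with $1/\delta$ an integer, and put
$$w=\ell-7\delta\ln k,\qquad t_0=\lceil k^{3+2\delta}\rceil,\qquad
n=3^{1/\delta-1}t_0.$$
Gains are taken at slope $\eps(w)$ unless stated otherwise. We will find
$k^{3+O(\delta)}$ gates for a typical word of length $n$. To do so we compare
each geodesic with a detour which joins one good path, follows it, and
returns. The first lemma provides the connections.

\begin{lemma}\label{ramp}
Let $k^\delta\leq j=o(k)$, $k^3\leq t\leq k^4$ and $x\in A^t$. Let $u,v$ be
independent uniform vertices. With probability at least $1-e^{-3j}$ over
$u,v$ and the labelling, some path of length $t$ from $u$ to $v$ has gain at
least $-\ell-Cjt/k^3$.
\end{lemma}

{\it Proof.} Put $w'=\ell-12j$. Let $g$ and $J$ be the least integers with
$b^g\geq e^{4j}$ and $b^J\geq e^{12j}$, so that $g+J<k$. Under $Q$, let the
first and last $J$ letters be uniform, and let the others come from the
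$w'$-chain started at $w'-1$. Multiply $\Lambda$ by the indicator that this
chain ends at height at most $2\ln k$, and divide it by the probability of
that event. This probability is at least $k^{-C}$ by Lemma \ref{chain}(b).
Let $Z$ be the average of the new $\Lambda$ over the paths from $u$ to $v$.
Then $EZ\geq1-k^Ce^{-4j}$.

To bound $EZ^2$, fix a generic $\gamma$ and its labels, and average
$\Lambda(\gamma')$ over the paths $\gamma'$ with the same endpoints. The path
$\gamma'=\gamma$ has probability $Nb^{-t}$ and weight at most
$k^Cb^{t-2J}e^{-w'}$, so it contributes at most $k^Ce^{-12j}$.

Every other $\gamma'$ has an initial run of some length $t_1$, a final run of
some length $t_2$, and $p\geq0$ inner runs. The paths with $p=0$ and
$t_1,t_2\leq J$ have fresh labels wherever $\Lambda$ depends on them, so they
contribute at most $1$ in total. For the rest, use Lemma \ref{second},
multiplying the probabilities in part (a) by $N^2$ to account for the
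endpoints. An initial or final run has product of factors $1$ if $t_i\leq J$.
If $t_i>J$, the product is at most $k^Cb^{t_i-J}$ by Lemma \ref{chain}(a),
because the chain gains at most $2\ln k$ on that run when
$\Lambda(\gamma')>0$. Inner runs have $M\leq Cke^{w'}$. The remaining
contribution is therefore at most
$$k^Cb^g\Big(b^{-J}+\sum_{p\geq1}(k^Cb^ge^{w'}/N)^p\Big)\leq k^Ce^{-4j}.$$
Thus $\Pr[Z=0]\leq E(Z-1)^2\leq e^{-3j}$. A path with $\Lambda>0$ gains at
least $-w'-2BJ$ at slope $\eps(w')$, and $\eps(w')-\eps(w)\leq Cj/k^3$.
$\Box$

\begin{lemma}\label{high}
With high probability there is a path $\Gamma$ whose noise against
$X_1,\dots,X_n$ is a trajectory of the $w$-chain, and which has a
$(w-k^\delta)$-climb in every interval of $k^3$ steps.
\end{lemma}

{\it Proof.} Let $Q$ be the noise law of the $w$-chain started at $w/2$.
Consider these conditions on the source word and the noise $z$.
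\begin{description}
\item[(i)] The stated climbs exist.
\item[(ii)] $\sum_{t=0}^ne^{-|h_t|_w/2}\leq k^{3\delta}$.
\item[(iii)] For each $d\neq0$, every segment of the sequence
$X_i-X_{i+d}+z_{i+d}$ has gain at most $\ell/2$.
\end{description}
If $z$ has law $Q$ and is independent of $X$, all three hold with high
probability. For (i) and (ii) use Lemma \ref{chain}(d) and (c). The sequence
in (iii) is i.i.d.\ uniform, so the exponential of the gain of a segment has
mean at most $1$. Hence (iii) fails with probability at most $Cn^3N^{-1/2}$.

Let $Z$ be the average over all paths of $\Lambda$ times the indicator of
(i)--(iii). Then $EZ\to1$. Fix $X$ and the labels on a path $\gamma$ that
contributes to $Z$, and let $h_t$ be its heights. By Lemma \ref{chain}(a), a
run of gain $\Delta$ has $M\leq Ce^{(w+\Delta)/2}$. On a run of shift
$d\neq0$ the noise of $\gamma'$ is the sequence in (iii), so
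$M\leq CN^{3/4}$. On a run of shift $0$ we have $\Delta=h_t-h_s$, so
$w-\Delta\geq|h_s|_w+|h_t|_w$. By (ii),
$$\eta\leq Ck^{6\delta}e^w/N+k^CN^{-1/4}=O(k^{-\delta}).$$
Lemma \ref{second} gives $EZ^2\leq1+o(1)$, and so $\Pr[Z>0]\to1$. $\Box$

\begin{lemma}\label{boot}
With high probability, every geodesic for $X_1,\dots,X_n$ contains a
$(w-8B)$-climb.
\end{lemma}

{\it Proof.} Put $j_i=8Bk^{1-i\delta}$. We show by induction on
$i\leq1/\delta$ that, with high probability, every geodesic segment of length
$3^{i-1}t_0$ contains a $(w-j_i)$-climb. For $\rho=w-j_i$, Lemma \ref{first}
applies with $\kappa\geq cj_i/k^3$.

Let $i=1$. Comparison with $\Gamma$, rerouted at both ends, shows that a
geodesic segment of length $t_0$ has gain at least $-Ck$. If it has no
$(w-j_1)$-climb, then $\tau>t_0$ and $\underline h_{t_0}\geq-Ck$. By Lemma
\ref{first}(a), the expected number of segments with these properties is at
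most $\exp(Ck-ck^{1+\delta})=o(1)$.

Assume the claim for some $i<1/\delta$, and write $j=j_i$. Consider pairs of
$(w-j)$-climbs in which the second starts between $k^3$ and $2k^3$ steps
after the first ends. Call the pair {\it bad} if no path of gain at least
$-\ell-Cj$ leads from the end of the first to the start of the second. Given
the labelling, the expected number of climbs ending, or starting, at a given
time and vertex is at most $Ce^{j-w}$, by Lemma \ref{first}(b). The two
climbs and the connection involve disjoint parts of $X$. By Lemma \ref{ramp},
the expected number of bad pairs is at most
$$Cn^2N^2e^{2j-2w}e^{-3j}=o(1).$$

Suppose there are none, and take a geodesic segment of length $3^it_0$. It
has a $(w-j)$-climb $[s_1,t_1]$ in its first third, and another, $[s_2,t_2]$,
in its last third. The path $\Gamma$ has $(w-j)$-climbs within
$[t_1+k^3,t_1+2k^3]$ and $[s_2-2k^3,s_2-k^3]$. Since its heights lie in
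$(0,w)$, it gains at least $w-2j$ from the start of the former to the end of
the latter. Adding two connections gives a detour over $[t_1,s_2]$ of gain at
least $-w-Cj$. The geodesic does at least as well, so it gains at least
$w-Cj$ over $[s_1,t_2]$.

If this part has no $(w-j_{i+1})$-climb, its running minimum is at least
$-Cj$. Its length is at least $t_0$. By Lemma \ref{first}(a), the expected
number of segments with these properties is at most
$$Cn^2N\exp(-w+Cj-cj_{i+1}t_0/k^3)\leq k^C\exp(Cj-cjk^\delta)=o(1).$$
This completes the induction. $\Box$

\begin{theorem}\label{thm2}
Let $2\leq b<r$. There is $c=c(b,r)>0$ with the following property. For each
$\delta'>0$ and almost every labelling of the de Bruijn graph of order $k$,
every stationary distribution $q$ on $\SG$ for the equiprobable source
satisfies
$$ck^3\leq H(q)\leq k^{3+\delta'}.$$
In particular, $\card(\SG)\geq\exp(ck^3)$ for almost every labelling.
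\end{theorem}

{\it Proof of the upper bound.} By Lemma \ref{boot}, the starting points of
the $(w-8B)$-climbs form a gate set with high probability. Their expected
number is at most $CnNe^{-w}\leq Ck^{3+9\delta}$. So for almost every
labelling, at least half of the words in $A^n$ have a gate set of size at
most $k^{3+10\delta}$.

Run the chain for $n$ steps from $q$, and condition on the word read. For
the words just described, Lemma \ref{gate} bounds the entropy of the final
state. For any other word this entropy is at most $H(q)$. Therefore
$$H(q)\leq n\ln r+k^{3+10\delta}\ln(n+k+1)+H(q)/2.$$
Choose $\delta<\delta'/10$.

\medskip
{\it Proof of the lower bound.} Take $\delta=1/10$, and put
$$m=\lfloor\ell/(4\ln r)\rfloor,\qquad a=\beta D_0m,\qquad w_0=a/10,\qquad
t^*=\frac a{10\,\eps(w_0)}.$$
Then $a\leq\ell/4$, $a$ is of order $k$, and $t^*$ is of order $k^3$. For each
labelling choose a stationary $q$ of least entropy. Start the chain from $q$
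at time $-3n$, and let $S$ be its state at time $0$. Fix a positive multiple
$t$ of $m$ with $t+m\leq t^*$. Let $W$ be the last $t$ source letters, and $Y$
the $m$ letters before them. We will show that $I(Y;S|W)$ is usually of order
$k$. All estimates are uniform in $t$.

We compare the true law $P$ with a planted law $P'$, a device familiar from
random constraint problems \cite{AC}. Let $Q$ emit $m$ zeros and then $t$
letters of the $w_0$-chain started at $w_0/2$. Under $P'$, choose a uniform
path $\gamma$ of length $m+t$ and noise of law $Q$, independently of each
other and of everything before $Y$. Let $(Y,W)$ be the labels of $\gamma$
plus this noise. Write $U_0$ and $U_1$ for the first and last vertices of
$\gamma$. The gain of $\gamma$ is at least $a-w_0-\eps(w_0)t^*=0.8a$.

Given the labelling, the density of the planted $(Y,W)$ is at least the
average $Z$ in (\ref{crude}). There we may take
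$M=Ckr^me^{w_0}\leq N^{1/2}$, so $E|Z-1|\to0$. Under $P$, define $\gamma$ by
giving it the same conditional law, given the labelling and $(Y,W)$, as under
$P'$ (arbitrarily where that law is undefined). The two joint laws are then
$o(1)$ apart in total variation. We claim that with high probability:
\begin{description}
\item[(A)] The $P'$-probability of the observed value of $U_1$, given $W$ and
the labelling, is at most $k^Ce^{w_0}/N$.
\item[(B)] At most $Ne^{-a/2}$ vertices $v$ satisfy $S(v)\leq S(U_1)$.
\end{description}

For (A), work under $P'$ with the last $t$ edges only. Let $Z_v^*$ be the
density of $W$ given the labelling and $U_1=v$. Let $Z_v$ be the part of it
due to generic paths, and let $Z^*$ be the average of $Z_v^*$ over $v$. The
probability in (A) equals $Z^*_{U_1}/(NZ^*)$. We have $P'[Z^*<1/k]\leq1/k$.
Also $Z_{U_1}\geq Z^*_{U_1}/2$ with high probability, since
$Z_{U_1}/Z^*_{U_1}$ is the posterior probability that the planted path is
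generic. Finally, every path ending at $U_1$ shares a vertex with the planted
path. Given that the latter is generic, Lemma \ref{second} and (\ref{crude})
bound the mean of $Z_{U_1}$ by $2N\eta\leq k^Ce^{w_0}$. Markov's inequality
gives (A).

For (B), consider the interval of $n$ steps that ends $k^3$ steps before $Y$
begins. By Lemma \ref{boot}, with high probability every geodesic has a
$(w-8B)$-climb there. Under $P'$, the vertex $U_0$ is uniform and independent
of the labelling and of the letters before $Y$. Apply Lemma \ref{ramp} with
$j=k^\delta$. The expected number of these climbs whose end is not joined to
$U_0$, at time $-t-m$, by a path of gain at least $-\ell-Ck^{3\delta}$ is at
most $CnNe^{-w}e^{-3j}=o(1)$.

Now let $S(v)\leq S(U_1)$, and take a path from time $-3n$ that attains the
metric of $v$. It contains one of these climbs. After the climb it gains at
least as much as the route through $U_0$ and along $\gamma$, for otherwise
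$S(U_1)<S(v)$. So it gains at least $0.8a-o(k)$ from the start of the climb
to time $0$.

Put $\rho=\ell+5\ln k$ and change the slope to $\eps(\rho+4B)$. This changes
gains by $o(k)$. By Lemma \ref{first}(b), applied under $P$, with high
probability no path has a $\rho$-climb in $[-3n,0]$. Start the segment just
found at its lowest point. It then ends at $v$ at time $0$, has running
minimum $0$, has no $\rho$-climb, and gains at least $0.7a$. By Lemma
\ref{first}(a), the expected number of such segments, over all $v$, is at
most $CnNe^{-0.7a}$. This proves (B).

By Markov's inequality, for almost every labelling and at least half of the
values of $t$, the total variation bound, (A) and (B) hold conditionally on
the labelling with error $o(1)$. Fix such a labelling and such a $t$. A change
of $o(1)$ in total variation changes a conditional entropy of the $N$-valued
variable $U_1$ by $o(k)$. Under $P$, therefore, (A) and (B) give
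$$H(U_1|W)\geq\ell-a/10-o(k),\qquad H(U_1|S)\leq\ell-a/2+o(k).$$
Since $U_1$ and $S$ are independent given $(Y,W)$,
$$I(Y;S|W)\geq I(U_1;S|W)\geq H(U_1|W)-H(U_1|S)\geq a/3.$$
The chain rule, applied to successive blocks going back from time $0$, now
gives
$$H(q)\geq\Big(\frac{t^*}{2m}-1\Big)\frac a3\geq ck^3.\qquad\Box$$

\section{Example: a labelling with exponentially many states}

The words ``almost every'' cannot be dropped from Theorem \ref{thm1}. Since
$r\geq3$, the letters $0,1,2$ are available. Give the label $0$ to the edges
of a Hamiltonian cycle of $G$, and let $\varphi$ be the corresponding cyclic
permutation of the vertices. The remaining edges form a $(b-1)$-regular
directed graph, which by K\"onig's theorem contains the edges
$u\to\chi(u)$ of a permutation $\chi$. Give these the label $1$, except for
one edge $u_0\to v_0$. Give all other edges the label $2$.

We claim that every nonempty set $T$ of vertices is the zero set of a state.
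The argument is the extension method for synchronizing automata; compare
\cite{Don}. Reading a letter carries the zero set along the edges with that
label, provided the image is nonempty. The whole vertex set is the zero set
of the initial state. If $T$ is a proper subset, choose $i\geq0$ so that
$T'=\varphi^{-i}(T)$ does not contain $v_0$. Then
$$\chi^{-1}(T')\cup\{u_0\}$$
has one more element than $T$, and the word $10^i$ carries it to $T$. The
claim follows by downward induction on $\card(T)$. Hence this labelling has
at least $2^N-1$ states.

No labelling has more than exponentially many. Two vertices that agree in
their first $k-j$ digits have the same ancestors $j$ steps back, so their
components in any state differ by at most $j$. To each prefix attach the
least component among the vertices with that prefix. The empty prefix
receives $0$. Extending a prefix of length $k-j$ by one digit raises this
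number by one of $0,\dots,j$, and there are $Nb^{1-j}$ such extensions. These
increments determine the state. By concavity of the logarithm,
$$\ln\card(\SG)\leq2N\sum_{j\geq1}2^{-j}\ln(j+1)\leq2N\ln3.$$
We conclude that, for $2\leq b<r$,
$$2^N-1\leq\max_L\card(\SG)\leq9^N.$$

\begin{thebibliography}{99}
\bibitem{KL} J. Kieffer and Y. Liao, Exact Hamming distortion analysis of
Viterbi encoded trellis coded quantizers, arXiv:1010.1286.
\bibitem{BC} M. V. Burnashev and D. L. Cohn, Symbol error probability for
convolutional codes, {\it Probl. Inf. Transm.} 26 (1990), 289--298.
\bibitem{Best} M. R. Best, M. V. Burnashev, Y. L\'evy, A. Rabinovich,
P. C. Fishburn, A. R. Calderbank and D. J. Costello, On a technique to
calculate the exact performance of a convolutional code, {\it IEEE Trans.
Inf. Theory} 41 (1995), 441--447.
\bibitem{CFR} A. R. Calderbank, P. C. Fishburn and A. Rabinovich, Covering
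properties of convolutional codes and associated lattices, {\it IEEE Trans.
Inf. Theory} 41 (1995).
\bibitem{BHJK} I. E. Bocharova, F. Hug, R. Johannesson and B. D. Kudryashov,
A closed form expression for the exact bit error probability for Viterbi
decoding of convolutional codes, arXiv:1111.3820.
\bibitem{MY} T. Meyerovitch and A. Young, Rationality and computability of
the covering radius for sofic shifts, arXiv:2603.21449.
\bibitem{BD} \'E. Brunet and B. Derrida, Shift in the velocity of a front due
to a cutoff, {\it Phys. Rev. E} 56 (1997).
\bibitem{BG} J. B\'erard and J.-B. Gou\'er\'e, Brunet--Derrida behavior of
branching-selection particle systems on the line, arXiv:0811.2782.
\bibitem{GHS} N. Gantert, Y. Hu and Z. Shi, Asymptotics for the survival
probability in a killed branching random walk, {\it Ann. Inst. H. Poincar\'e
Probab. Statist.} 47 (2011).
\bibitem{BBS} J. Berestycki, N. Berestycki and J. Schweinsberg, The genealogy
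of branching Brownian motion with absorption, {\it Ann. Probab.} 41 (2013).
\bibitem{BDMM} \'E. Brunet, B. Derrida, A. H. Mueller and S. Munier, Effect of
selection on ancestry: an exactly soluble case and its phenomenological
generalization, {\it Phys. Rev. E} 76 (2007).
\bibitem{Merhav} N. Merhav, On the statistical physics of directed polymers in
a random medium and their relation to tree codes, arXiv:0812.2454.
\bibitem{Janson} S. Janson, New versions of Suen's correlation inequality,
{\it Random Structures Algorithms} 13 (1998), 467--483.
\bibitem{Karp} R. M. Karp, A characterization of the minimum cycle mean in a
digraph, {\it Discrete Math.} 23 (1978), 309--311.
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase
transitions, {\it Proc. IEEE FOCS}, 2008.
\bibitem{Don} H. Don, The \v Cern\'y conjecture and 1-contracting automata,
{\it Electron. J. Combin.} 23(3) (2016).
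\end{thebibliography}
\end{document}
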